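# Sharp Bounds for the Instrumental Variable t Ratio of an Exogenous Coefficient in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulations led Singh, Ullah and Carter (1985) to suggest that, in a just-identified equation, the t ratio of an exogenous coefficient always behaves much as it does in large samples. We determine how far this is true of its tails when the errors are independent, homoskedastic and normal. Let $R$ be the partial multiple correlation between the exogenous regressor and the means of the endogenous regressors.

For any instrument strength, any degree of endogeneity and any number of endogenous regressors, $\sqrt{1-R^2}\,|t|$ is stochastically no larger than the absolute value of a Student variable. No better constant serves for all sample sizes. When the standard error uses the true error covariance, a two-sided normal critical value $c\ge 5/3$ is valid if $R^2\le 1/(c^2+1)$. For all sufficiently large $c$, it is valid in every design with a given $R$ if and only if $R^2\le 1/(c^2-3)$.

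Just-identification is essential. With one endogenous regressor, at least two instruments and $R>0$, the worst-case tail of the corresponding two-stage least squares ratio is of exact order $1/c$.

## 1. Introduction

An equation estimated by instrumental variables (IV) usually contains exogenous regressors, and their t ratios are reported alongside those of the endogenous ones. Weak instruments can ruin the latter. It is less clear how much of the damage reaches the former.

Singh, Ullah and Carter (1985, Section 5.1) studied this question by applying kernel density estimates to Monte Carlo output. They regarded the exact distributions of the ratios as unknown and hesitated to assume that they have moments. With a poorly fitting reduced form, they found the ratio for the endogenous coefficient strongly skewed and that for the exogenous coefficient nearly normal. They concluded that ratios of the second kind appear always to resemble their large sample distributions.

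Richardson and Rohr (1971) and Phillips (1984) are among the early exact studies of structural t statistics and of estimators of exogenous coefficients. Staiger and Stock (1997) developed the weak-instrument limit theory. Dufour (1997) showed that Wald tests can have size one when identification may fail, so some restriction is unavoidable. Guggenberger et al. (2012) obtain valid subvector inference with a different statistic.

The closest results are those of Lee et al. (2022) and Angrist and Kolesár (2024), who consider the coefficient of a single endogenous regressor. They find numerically that its 5% t test is valid at every instrument strength if the endogeneity correlation is at most 0.565 in absolute value. We know of no corresponding guarantee for an exogenous coefficient that leaves both endogeneity and instrument strength unrestricted.

We give such guarantees and show where they stop. They rest on a symmetry: the collinearity $R$ and the endogeneity $\rho$ play interchangeable parts in the exact law of the ratio. A bound on $R$, which is a feature of the first stage, can therefore replace a bound on $\rho$.

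Section 2 sets out the model. Section 3 states the results, and Section 4 proves them. Section 5 returns to the experiment of Singh, Ullah and Carter.

## 2. The model, the t ratio and the collinearity coefficient

Consider $T$ observations on

$$y_1=X_1\beta+Y_2\gamma+u,\qquad Y_2=X_1\Pi_1+X_2\Pi_2+V. \tag{2.1}$$

The matrix $[X_1,X_2]$ is fixed and has full column rank $K<T$. There are $m$ columns in $Y_2$ and $k$ in $X_2$, and $\Pi_2$ has rank $m$. The rows of $[u,V]$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite. A *design* is a choice of all these quantities. Except in Theorem 3.4, the equation is just-identified, so that $k=m$.

Let $Z=[X_1,Y_2]$, and let $P$ be the projection on the columns of $[X_1,X_2]$. Write $(\hat\beta,\hat\gamma)$ for the two-stage least squares estimator, which is the IV estimator when $k=m$. Let $\hat\sigma^2$ be its residual sum of squares divided by $\nu=T-K$. We study

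$$t=\frac{\hat\beta_1-\beta_1}{\hat\sigma\,[(Z'PZ)^{-1}]_{11}^{1/2}}. \tag{2.2}$$

Any nonzero linear combination of the elements of $\beta$ can be made into $\beta_1$ by a change of basis in $X_1$.

We write $t_0$ for (2.2) with $\hat\sigma^2$ replaced by $\hat b'\Sigma\hat b$, where $\hat b=(1,-(\hat\gamma-\gamma)')'$. This is the known-covariance form of the ratio used in the weak-instrument literature.

With $\bar Z=EZ$, define $R\in[0,1)$, $C$ and $\lambda$ by

$$1-R^2=\frac{[(X_1'X_1)^{-1}]_{11}}{[(\bar Z'\bar Z)^{-1}]_{11}},\qquad C=\sqrt{1-R^2},\qquad \lambda=R/C. \tag{2.3}$$

Thus $R$ is the partial multiple correlation between the first regressor and $EY_2$, given the other columns of $X_1$. The number $1/C^2$ is the factor by which estimating $\gamma$ inflates the asymptotic variance of $\hat\beta_1$.

Let $\rho$ be the multiple correlation between an element of $u$ and the corresponding row of $V$. We denote by $N$ a standard normal variable, with density $\phi$ and distribution function $\Phi$, and by $t_\nu$ a Student variable with $\nu$ degrees of freedom.

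## 3. Exact distribution, tail bounds and valid critical values

**Theorem 3.1.** *We have $t=t_0/s_\nu$, where $\nu s_\nu^2$ is $\chi^2_\nu$ and independent of $t_0$, and*

$$t_0=\frac{A-p'F^{-1}B}{\sqrt{(1+|F^{-1}B|^2)(1+|(F')^{-1}p|^2)}}. \tag{3.1}$$

*Here $A$, $B$, $p$ and $F$ are the blocks of an $(m+1)\times(m+1)$ matrix $G$ with independent normal entries of unit variance:*

$$G=\begin{pmatrix}A&p'\\B&F\end{pmatrix},\qquad EG=\begin{pmatrix}\boldsymbol\lambda'\\ I_m\end{pmatrix}F_0\,(\boldsymbol\kappa,\ I_m). \tag{3.2}$$

*The matrix $F_0$ is nonsingular, $|\boldsymbol\lambda|^2=R^2/(1-R^2)$ and $|\boldsymbol\kappa|^2=\rho^2/(1-\rho^2)$. The law of $t$ is unchanged if $\boldsymbol\lambda$ and $\boldsymbol\kappa$ are interchanged and $F_0$ is transposed.*

**Theorem 3.2.**

*(a) In every design and for every $c>0$,*

$$P(|t|>c)\le P(|t_\nu|>Cc),\qquad P(|t_0|>c)\le 2\Phi(-Cc). \tag{3.3}$$

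*(b) Fix $R\in(0,1)$. If $C$ is replaced by any larger constant, each inequality fails for some $c$ and some design with $m=1$ and this $R$.*

**Remark 3.1.** For $j>0$, it follows that $E|t|^j\le C^{-j}E|t_\nu|^j$. By Theorem 3.1, this moment is therefore finite exactly when $j<\nu$. In part (b) the sample size is part of the design; we do not claim that $C$ is best for a fixed $T$.

Say that $c>0$ is *valid at $R$* if $P(|t_0|>c)\le 2\Phi(-c)$ in every just-identified design with that value of $R$.

**Theorem 3.3.**

*(a) If $R^2\le\min\{1/(c^2+1),\ 1-2/c^2\}$, then $c$ is valid at $R$.*

*(b) If $c>2$ and $R^2>1/(c^2-3)$, then $c$ is not valid at $R$.*

*(c) There is an absolute constant $c_0$ such that every $c\ge c_0$ is valid at $R$ if and only if $R^2\le 1/(c^2-3)$.*

**Remark 3.2.** For $c\ge5/3$, the minimum in (a) is $1/(c^2+1)$. Hence the 5% test is valid for $R\le0.454$, and the 1% test for $R\le0.361$.

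We have not found the exact thresholds at these two levels, and our $c_0$ is not explicit. By (4.5) below, they cannot exceed the endogeneity thresholds of Lee et al. (2022), whose numerical values are about 0.565 and 0.43.

Conditioning on $s_\nu$ turns (a) into the finite sample bound

$$P(|t|>c)\le P(|t_\nu|>c)+P\big(cs_\nu\notin[\sqrt2/C,\ 1/\lambda]\big).$$

Our last result concerns overidentified equations. For $m=1$ and $k\ge2$, let $S_k(c,R)$ be the supremum of $P(|t_0|>c)$ over designs with $k$ instruments and the given $R$.

**Theorem 3.4.** *For $c\ge1$ and $0<x<c$,*

$$\frac1{18}P\Big(|N|<\frac{(k-1)\lambda}{6c}\Big)\le S_k(c,R)\le2\Phi(-C(c-x))+\frac{7(k-1)\lambda}{x}. \tag{3.4}$$

*Moreover, for fixed $c$, $S_k(c,R)\to1$ if $k\to\infty$ and $k\lambda\to\infty$.*

**Remark 3.3.** Take $x=c/2$, with $k\ge2$ and $R>0$ fixed. Then $S_k(c,R)$ is of exact order $1/c$ as $c\to\infty$, so one extra instrument destroys the Gaussian tail in (3.3). With many instruments, the relevant quantity is $k\lambda$. The nominal level holds in the limit if $k\lambda\to0$, and the size tends to one if $k\lambda\to\infty$.

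## 4. Proofs of the Theorems in Section 3

**Proof of Theorem 3.1.** The following normalizations change none of $t$, $t_0$, $R$ and $\rho$.

- Scale the first regressor so that $[(X_1'X_1)^{-1}]_{11}=1$. The first column $x_0$ of $X_1(X_1'X_1)^{-1}$ is then a unit vector.
- Take $X_2'X_1=0$ and $X_2'X_2=I$.
- Transform $Y_2$ so that the rows of $V$ are standard normal.
- Scale $u$ so that $u=\epsilon-V\boldsymbol\kappa$, with $\epsilon$ standard normal and independent of $V$. Then $|\boldsymbol\kappa|^2=\rho^2/(1-\rho^2)$.

Put $G=[x_0,X_2]'[u+Y_2\boldsymbol\kappa,\ Y_2]$. Since $u+Y_2\boldsymbol\kappa=\epsilon+EY_2\boldsymbol\kappa$, the entries of $G$ are independent normals of unit variance. With $\hat g=(F'F)^{-1}F'B$, partitioned regression gives

$$\hat\gamma-\gamma=\hat g-\boldsymbol\kappa,\qquad \hat\beta_1-\beta_1=A-p'\hat g,\qquad [(Z'PZ)^{-1}]_{11}=1+p'(F'F)^{-1}p.$$

Also $[u,V]\hat b=\epsilon-V\hat g$ and $\hat b'\Sigma\hat b=1+|\hat g|^2$. Hence, for every $k\ge m$,

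$$t_0=\frac{A-p'\hat g}{\sqrt{(1+|\hat g|^2)(1+p'(F'F)^{-1}p)}}. \tag{4.1}$$

For $k=m$ this is (3.1). Define $F_0=EF$ and $\boldsymbol\lambda=(F_0')^{-1}Ep$. Then (3.2) holds, and the same partitioned inverse applied to $\bar Z$ gives $1+|\boldsymbol\lambda|^2=1/C^2$.

When $k=m$, the residual is orthogonal to $[X_1,X_2]$, so it equals $(I-P)(\epsilon-V\hat g)$. The matrix $(I-P)[\epsilon,V]$ is independent of $G$. Thus $\nu\hat\sigma^2/(1+|\hat g|^2)$ is $\chi^2_\nu$ given $G$. Finally, (3.1) is unchanged when $G$ is transposed. □

We next reduce the problem to two dimensions. Let $w,\zeta$ be independent standard normals, and let $a>0$, $L\in\mathbb R$ and $R\in(0,1)$ be constants. Write $(a-w,\zeta)=r(\cos\theta,\sin\theta)$, with $r>0$ and $|\theta|\le\pi$. Define

$$v=a\sin\theta,\qquad y=1-\frac{w+L\zeta}{a}=\frac ra(\cos\theta-L\sin\theta),$$

$$g(y)=\frac{|y|}{\sqrt{1+(1-y)^2/\lambda^2}},\qquad \tau=|v|\,g(y). \tag{4.2}$$

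The Cauchy–Schwarz inequality gives $g\le1/C$. Also $g(y)<\lambda$ for $y\le0$, and $g$ is nondecreasing in $\lambda$.

**Lemma 4.1.** *Let $G_0,\dots,G_m$ be the rows of $G$, and let $R>0$. There are random $(a,L)$, and standard normals $(w,\zeta)$ independent of each other and of $(a,L)$, such that*

$$\operatorname{dist}\big(G_0,\operatorname{span}(G_1,\dots,G_m)\big)=|v|/C,\qquad |t_0|\le\tau.$$

*Proof.* An orthogonal transformation of the last $m$ rows leaves (3.1) unchanged, so we may assume $EG_0=\lambda EG_1$. Put $z=CG_0-RG_1$ and $S=RG_0+CG_1$. Then $z$ is standard normal and independent of $(S,G_2,\dots,G_m)$, on which we condition.

Let a bar denote projection on the plane orthogonal to $G_2,\dots,G_m$. Choose orthonormal coordinates in this plane such that $\bar S=(\lambda a,0)$ with $a>0$, and write $\bar z=(w,\zeta)$. Then $\bar G_1=C\bar S-R\bar z=R(a-w,-\zeta)$. The distance in the lemma is

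$$\frac{|\det(\bar G_0,\bar G_1)|}{|\bar G_1|}=\frac{\lambda a|\zeta|}{Rr}=\frac{|v|}{C}.$$

Let $\Delta=A-p'F^{-1}B$. The vector $(1,-F^{-1}B)$ is orthogonal to $G_1,\dots,G_m$, so this distance also equals $|\Delta|/\sqrt{1+|F^{-1}B|^2}$. Thus $|t_0|=|v|/(C|\ell|)$, where $\ell=(\ell_0,\dots,\ell_m)=(1,-(F')^{-1}p)$.

Now $\sum_j\ell_jG_j=\Delta e_0$, where $e_0$ is the first coordinate vector. Hence $\bar G_0+\ell_1\bar G_1=\Delta\bar e_0$. Almost surely $e_0\notin\operatorname{span}(S,G_2,\dots,G_m)$, so there is an $L$ with $(1,L)\perp\bar e_0$.

The inner product of $(1,L)$ with $\bar G_1$ is $Ray$. The sum of its squared inner products with $\bar G_0$ and $\bar G_1$ is the same as for $\bar S$ and $\bar z$, namely $a^2\{\lambda^2+(1-y)^2\}$. Therefore

$$|\ell|^2\ge1+\ell_1^2=\frac{\lambda^2+(1-y)^2}{R^2y^2}=\frac1{C^2g(y)^2}.\qquad\square$$

If $R=0$, then $EG_0=0$, and the distance is distributed as $|N|$ and bounds $|t_0|$. The upper bounds in Theorems 3.2 and 3.3 are then immediate, so we assume $R>0$ in proving them.

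**Proof of Theorem 3.2.** (a) We use the half-plane argument familiar from the study of normal ratios (Fieller, 1932; Hinkley, 1969). For $0<x<a$, let $\theta_x=\arcsin(x/a)$. Up to a null set, $\{|\theta|>\theta_x\}$ is the union of the half-planes

$$H_\pm(x)=\{w\sin\theta_x\pm\zeta\cos\theta_x>x\}, \tag{4.3}$$

each of probability $\Phi(-x)$. Since $|v|\le a$, it follows that

$$P(|v|>x)\le2\Phi(-x)\qquad\text{for all }x>0. \tag{4.4}$$

Lemma 4.1 and $g\le1/C$ give the bound for $t_0$. Conditioning on $s_\nu$ gives the bound for $t$.

(b) Take $m=1$, with one included regressor orthogonal to the instrument. All values of $\lambda$, $\boldsymbol\kappa$ and $F_0\ne0$ occur, for every $T\ge3$.

Let $\boldsymbol\kappa\to\infty$, holding $F_0$, $\lambda$ and $G-EG$ fixed. Put $\zeta=Cp-RF$ and $x=Rp+CF$. These are independent, with laws $N(0,1)$ and $N(F_0/C,1)$. By (3.1), almost surely,

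$$|t_0|\to t_*=\frac{|\zeta|\,|x-\lambda\zeta|}{\sqrt{x^2+\zeta^2}}=\frac{|\zeta F|}{\sqrt{F^2+2R\zeta F+\zeta^2}}. \tag{4.5}$$

The last expression has the law studied by Lee et al. (2022) for an endogenous coefficient, with $R$ in place of $|\rho|$.

Suppose that either inequality in (3.3) holds throughout with a constant $C'>C$. By Fatou's lemma, after letting $T\to\infty$ if necessary, $P(t_*>c)\le2\Phi(-C'c)$ for all $c$ and $F_0\neq0$.

Choose $Ex=n/\lambda$. As a function of $(x,\zeta)$, $t_*$ is Lipschitz and equals $n/C$ at $(n/\lambda,-n)$. The unit disc about this point has probability at least $\frac12e^{-(n+1)^2/2}$. Hence

$$\tfrac12e^{-(n+1)^2/2}\le2\Phi\big(-nC'/C+O(1)\big),$$

which is false for large $n$. □

For Theorem 3.3, note that $(\theta,r)$ has density $r\phi(r-b)\phi(v)$, where $b=a\cos\theta$. The law $\mu$ of $\theta$ is therefore symmetric, with density $\phi(v)I(b)$, where $I(b)=b\Phi(b)+\phi(b)$. The function $I$ is increasing, and $I(b)/b$ is decreasing for $b>0$.

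Let $q_b$ be the quantile function of the density proportional to $r\phi(r-b)$ on $r>0$. This family has monotone likelihood ratio, so $q_b$ increases with $b$.

Finally, put $Q(x)=x^2+(x-1)^2/\lambda^2$, so that $g(y)^{-2}=Q(1/y)$. The function $Q$ increases on $[C^2,\infty)$, with $Q(C^2)=C^2$ and $Q(1)=1$.

**Lemma 4.2.** *Let $\lambda\le1/c$ and $d=Cc$.*

*(i) The set $J=\{\theta\in(0,\pi/2):d<a\sin\theta<c\}$ satisfies $\mu(J)\le\Phi(-c)$.*

*(ii) For $0<\delta<R^2$, the numbers $v_\pm=c\sqrt{Q(1\pm\delta)}$ satisfy*

$$\frac{v_+}{v_-}\le\frac{1+\delta}{1-\delta},\qquad \Phi(v_+)-\Phi(c)\ge\Phi(c)-\Phi(v_-).$$

*(iii) If $r_0>0$ and $r_0^2-br_0\ge2$, then $q_b(\alpha)q_b(1-\alpha)\le r_0^2$ for $0<\alpha<1$.*

*Proof.* (i) The set is empty if $a\le d$. For $a\ge c$, we have $\mu(J)=\int_d^c\phi(v)I(b)b^{-1}dv$ with $b=\sqrt{a^2-v^2}$, and this decreases in $a$.

For $a>d$, introduce the independent standard normals

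$$\xi=w\sin\theta_d+\zeta\cos\theta_d,\qquad \omega=\zeta\sin\theta_d-w\cos\theta_d. \tag{4.6}$$

If $d<a\le c$ and $b_1=\sqrt{a^2-d^2}$, then

$$\{\theta\in J\}=\{0<\xi-d<(b_1/d)(b_1+\omega)\}.$$

This region grows with $a$. It therefore suffices to take $a=c$, where $\{\theta\in J\}=\{0<c-w<\lambda\zeta\}$. As $\lambda\le1/c$,

$$\Phi(-c)-\mu(J)\ge\frac{\phi(c)}c\int_0^\infty e^{-x^2/(2c^2)}\{e^{-x}-e^x\Phi(-x)\}\,dx.$$

By integration by parts, it is enough to show that $D(s)=\int_0^s\{e^{-x}-e^x\Phi(-x)\}dx$ is nonnegative.

We have $D(\infty)=3/2-e^{1/2}\Phi(1)>0.11$. Hence $D(s)\ge D(\infty)-e^{-s}>0$ for $s\ge2.3$. The log-concave function $e^{2x}\Phi(-x)$ equals $1/2$ at zero and exceeds $1.06$ at $2.3$. So on $[0,2.3]$ the function $D$ first increases and then decreases, and it is nonnegative there too.

(ii) The first inequality holds because $Q(1\pm\delta)$ are obtained by adding the same positive number to $(1\pm\delta)^2$.

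For the second, put $M=1/R^2\ge c^2+1$, so that $Q(1\pm\delta)=1\pm2\delta+M\delta^2$. The derivative of $\Phi(v_+)+\Phi(v_-)$ in $\delta$ has the sign of

$$\log\frac{1+M\delta}{1-M\delta}-2c^2\delta-\log\frac{v_+}{v_-}.$$

By the first inequality, this is at least

$$2\{\operatorname{artanh}(M\delta)-\operatorname{artanh}\delta-c^2\delta\}\ge2(M-1-c^2)\delta\ge0.$$

(iii) For $x\ge0$, compare the density of $\log r$ at $\log r_0+x$ with its value at $\log r_0-x$. The logarithm of the ratio is

$$4x-2\sinh x\,(r_0^2\cosh x-br_0)\le4x-4\sinh x\le0.$$

Hence $P(r>r_0e^x)\le P(r<r_0e^{-x})$. If the larger of the two quantiles is $r_0e^x$ with $x\ge0$, the smaller is thus at most $r_0e^{-x}$. Otherwise both are below $r_0$. □

**Proof of Theorem 3.3(a).** The hypothesis says that $\lambda\le1/c$ and $d^2\ge2$, where $d=Cc$. In particular, $\lambda^2\le1/2$ and $R^2\le1/3$. By Lemma 4.1, it suffices to show, for all $a$ and $L$, that

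$$P(\tau>c)\le2\Phi(-c). \tag{4.7}$$

Call a point *rejected* if $\tau>c$ there. A rejected point has $|v|>d$. If it also has $|v|\le c$, then $g(y)>1$ and so $y>0$. We ignore null sets.

*The case $a\le c$.* Every rejected point has angle $\theta$ or $\theta+\pi$, modulo $2\pi$, for some $\theta\in J\cup(-J)$. At most one of these two opposite rays has $y>0$. Since $I$ is increasing, the density of $\mu$ is larger at $\theta$ than at $\theta+\pi$. Thus $P(\tau>c)\le2\mu(J)$, and Lemma 4.2(i) applies.

*The case $a>c$.* We match rejected points having $|\theta|<\theta_c$ with accepted points having $|\theta|>\theta_c$. Use coordinates $(\theta,\alpha)$, where $r=q_b(\alpha)$. Then $\alpha$ is uniform and independent of $\theta$.

For $\theta\in J$, define $\theta^*\in(\theta_c,\pi)$, whenever possible, by

$$\mu((\theta_c,\theta^*))=\mu((\theta,\theta_c)).$$

Let $J_0$ be the part of $J$ where this is impossible. The rays with angles in $(\theta_c,\pi)$ lie in $H_+(c)$, so $\mu((\theta_c,\pi))\le\Phi(-c)$. With Lemma 4.2(i), this gives

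$$\mu(J_0)+\mu((\theta_c,\pi))=\max\{\mu(J),\mu((\theta_c,\pi))\}\le\Phi(-c).$$

The map $(\pm\theta,\alpha)\mapsto(\mp\theta^*,1-\alpha)$ is injective and preserves probability. We claim that it sends rejected points to accepted points. This yields $P(\tau>c)\le2\mu((\theta_c,\pi))+2\mu(J_0)$, and hence (4.7).

To prove the claim, change the sign of $L$ if necessary and consider a rejected point with $\theta\in J\setminus J_0$. Choose $\delta\in(0,R^2)$ such that $v=v_-$. Rejection means $Q(1/y)<Q(1-\delta)$, so

$$y>1/(1-\delta). \tag{4.8}$$

Put $v'=a\sin\min(\theta^*,\pi/2)$. On $(0,\pi/2)$, the density of $\mu$ in the variable $v$ is $\phi(v)$ times the increasing function $I(b)/b$. The definition of $\theta^*$ therefore gives $\Phi(v')-\Phi(c)\le\Phi(c)-\Phi(v)$. By Lemma 4.2(ii),

$$a\sin\theta^*\le v'\le v_+,\qquad 1\le\psi:=\frac{v'}{v}\le\frac{1+\delta}{1-\delta}. \tag{4.9}$$

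At the image point, $y^*=r^*(\cos\theta^*+L\sin\theta^*)/a$, and $r^*\le q_b(1-\alpha)$ because $a\cos\theta^*\le b$. If $y^*\le0$, then

$$\tau^*\le\lambda v_+\le\lambda c\sqrt{1+3R^2}\le c.$$

Suppose instead that $y^*>0$. We then have

$$\cos\theta^*+L\sin\theta^*\le\cos\theta+\psi L\sin\theta.$$

For $L\ge0$ this follows from (4.9). For $L<0$, positivity of $y^*$ forces $\theta^*<\pi/2$, and then $\sin\theta^*=\psi\sin\theta$.

Apply Lemma 4.2(iii) with $r_0=a^2/b$, for which $r_0^2-br_0=a^2v^2/b^2\ge d^2\ge2$. It gives $rr^*\le a^2/\cos^2\theta$. Consequently

$$yy^*\le(1-L\tan\theta)(1+\psi L\tan\theta)\le\frac{(1+\psi)^2}{4\psi}\le\frac1{1-\delta^2}.$$

By (4.8), $1/y^*>1+\delta$. Thus $\tau^*\le v_+/\sqrt{Q(1+\delta)}=c$, and the claim is proved. □

**Proof of Theorem 3.3(b).** We use a strong-instrument expansion of a classical kind; compare Morimune (1989). Let

$$f_s(\zeta)=\frac{\zeta(1-\lambda s\zeta)}{\sqrt{1+s^2\zeta^2}},$$

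so that $t_*=|f_{1/x}(\zeta)|$ in (4.5). For small $|s|$, the function $f_s$ increases on $|\zeta|\le|s|^{-1/2}$, and the complement of this interval has probability $O(|s|^3)$. Within the interval, $f_s$ takes the values $\pm c$ at

$$\zeta_\pm=\pm c+\lambda c^2s\pm(2\lambda^2+\tfrac12)c^3s^2+O(|s|^3).$$

Hence

$$\Phi(-\zeta_+)+\Phi(\zeta_-)=2\Phi(-c)+c^3\phi(c)\{\lambda^2(c^2-4)-1\}s^2+O(|s|^3). \tag{4.10}$$

The hypothesis says that the expression in braces is positive. Take $Ex=n$. Since $P(|x-n|>n/2)$ is exponentially small, $P(t_*>c)>2\Phi(-c)$ for large $n$. By (4.5) and Fatou's lemma, the same holds for $|t_0|$ once $\boldsymbol\kappa$ is large. □

**Proof of Theorem 3.3(c).** Necessity is part (b). Since $\tau$ is nondecreasing in $\lambda$, sufficiency follows if (4.7) holds for all large $c$ when $\lambda^2=\varepsilon:=1/(c^2-4)$.

Suppose that (4.7) fails along a sequence of triples $(c,a,L)$ with $c\to\infty$. By symmetry, take $L\ge0$. Put

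$$\sigma=\frac1{\varepsilon a},\qquad \eta=Lc\sigma,\qquad U=\frac{1-y}{\varepsilon}=\sigma w+\frac{\eta\zeta}c.$$

Passing to a subsequence, assume that $\sigma\to\sigma_0$ and $\eta\to\eta_0$ in $[0,\infty]$. Let $\mathcal R=P(\tau>c)/(2\Phi(-c))$, so that $\mathcal R>1$ along the sequence.

With $d=Cc$, we have $c^2-d^2\to1$, so $\Phi(-d)=O(\Phi(-c))$. For fixed $n>0$, (4.4) and the inequality $\Phi(-c-x)\le e^{-cx}\Phi(-c)$ give

$$P(|v|>c(1+\varepsilon n))\le2e^{-n}\Phi(-c). \tag{4.11}$$

A rejected point outside the event in (4.11) has $g^2=(1-\varepsilon U)^2/(1+\varepsilon U^2)>1-2\varepsilon n$. For large $c$, this implies

$$U^2/2+2U<2n, \tag{4.12}$$

so $U$ is bounded there.

*Case 1: $\sigma_0=\infty$.* Given $\theta$, the variable $y$ is proportional to $r$. Thus (4.12) confines $\log r$ to an interval of length $O(\varepsilon)$.

The conditional density of $\log r$ is $r^2\phi(r-b)/I(b)$, and it is uniformly $O(1+a)$. Indeed, for $b\ge0$ its numerator is $O((1+b)^2)$, while $I(b)\ge\max(b,\phi(0))$. For $b<0$, both $\sup_r r^2e^{br-r^2/2}$ and $\int_0^\infty re^{br-r^2/2}dr$ are of order $(1+|b|)^{-2}$.

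Rejection requires $|v|>d$, so $\mathcal R\le e^{-n}+O(\varepsilon(1+a))$. As $\varepsilon a\to0$, this contradicts $\mathcal R>1$.

In the remaining cases $\sigma$ is bounded, and $a>d$ for large $c$. Rejected points lie in $H_+(d)\cup H_-(d)$. By (4.6), $w=\xi\sin\theta_d-\omega\cos\theta_d$, and $\sin\theta_d\le3\sigma/(2c)$ for large $c$. On $H_+(d)$, the inequality $|w|>W$ therefore requires $|\omega|>W/2$ or $\xi>cW/(3\sigma)$. The other half-plane is its mirror image. Uniformly for $W\ge6\sigma$, we obtain

$$\frac{P(\tau>c,\ |w|>W)}{2\Phi(-c)}\le O(1)\,\Phi(-W/2)+e^{-c^2W/(6\sigma)}. \tag{4.13}$$

Write $\tilde w=\sigma w$ and $\zeta=\pm cx$, with $x=1+\varepsilon h\ge0$. When $\tilde w$ is bounded, $|v|\le cx/(1-\varepsilon\tilde w)$. Rejection then implies $x>C(1-\varepsilon\tilde w)$, and hence $h\ge-O(1)$.

*Case 2: $\sigma_0<\infty$ and $\eta_0=\infty$.* For fixed $W$, rejected points with $|w|\le W$ have $|U|\to\infty$ uniformly, which is incompatible with (4.12). Letting $n$ and $W$ grow in (4.11) and (4.13) gives $\mathcal R\to0$, a contradiction.

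Now let both limits be finite. For $\zeta=cx$, we have $U=\tilde w+\eta x$ and

$$\frac\tau c=\frac{x\,|1-\varepsilon U|}{\sqrt{\{(1-\varepsilon\tilde w)^2+\varepsilon(1+4\varepsilon)\sigma^2x^2\}(1+\varepsilon U^2)}}. \tag{4.14}$$

For $\zeta=-cx$, replace $\eta$ by $-\eta$.

On compact sets of $(h,\tilde w,\sigma,\eta)$, the function $\varepsilon^{-1}\log(\tau/c)$ extends analytically to $\varepsilon=0$. Its value there is $h-h_0$, where

$$h_0=\eta+\sigma^2/2+(\tilde w+\eta)^2/2.$$

For small $\varepsilon$, it is therefore increasing in $h$ on such sets. By the implicit function theorem, it has a zero $h_\varepsilon(\tilde w,\sigma,\eta)$ that converges to $h_0$ locally uniformly with all derivatives. Since rejection implies $h\ge-O(1)$, it implies $h>h_\varepsilon$.

The function

$$\Psi_\varepsilon=\frac{\Phi(-c(1+\varepsilon h_\varepsilon))}{\Phi(-c)}=\frac{\int_{h_\varepsilon}^\infty e^{-(1+4\varepsilon)(s+\varepsilon s^2/2)}ds}{\int_0^\infty e^{-(1+4\varepsilon)(s+\varepsilon s^2/2)}ds}$$

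converges to $e^{-h_0}$ in the same sense. Let $\bar\Psi_\varepsilon$ be its average over the signs of $\tilde w$ and $\eta$. This average is even in each of its three arguments and converges to

$$\bar\Psi_0=e^{-(\tilde w^2+\sigma^2+\eta^2)/2}\cosh\eta\,\cosh(\tilde w\eta).$$

As long as $\sigma W$ is bounded, $\mathcal R$ is at most $E[\bar\Psi_\varepsilon(\sigma w,\sigma,\eta);\,|w|\le W]$ plus the right side of (4.13).

*Case 3: $(\sigma_0,\eta_0)$ is finite and not $(0,0)$.* Let $c\to\infty$ and then $W\to\infty$. With $s=\sigma_0^2$, we get

$$\limsup\log\mathcal R\le\log\cosh\eta_0-\frac12\Big\{s+\frac{\eta_0^2}{1+s}+\log(1+s)\Big\}.$$

The right side is negative, for the following reasons.

- If $\eta_0=0$, then $s>0$ and this is clear.
- If $0<\eta_0^2\le2$, the expression in braces is at least $(\eta_0^2+2s)/(1+s)\ge\eta_0^2>2\log\cosh\eta_0$.
- If $\eta_0^2>2$, it is at least $2\eta_0-1$ by the arithmetic–geometric mean inequality, whereas $\log\cosh\eta_0<\eta_0-0.6$.

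This again contradicts $\mathcal R>1$.

*Case 4: $\sigma_0=\eta_0=0$.* Take $W=1/\sigma$, so that (4.13) is $o(\sigma^2)$. By evenness and Taylor's theorem,

$$\bar\Psi_\varepsilon(\tilde w,\sigma,\eta)=\bar\Psi_\varepsilon(0,0,\eta)+A_1\tilde w^2+A_2\sigma^2.$$

Here $A_1$ and $A_2$ are uniformly bounded on $[-1,1]^3$, and they tend to $-1/2$ as $(\varepsilon,\tilde w,\sigma,\eta)\to0$. Dominated convergence gives

$$\mathcal R\le\bar\Psi_\varepsilon(0,0,\eta)-(1+o(1))\sigma^2.$$

At $\tilde w=\sigma=0$, formula (4.14) reads $\tau=|f_s(\zeta)|$ with $s=\lambda\eta/c$. Since $\lambda^2(c^2-4)=1$, (4.10) shows that $\bar\Psi_\varepsilon(0,0,\eta)$ has value one and second derivative exactly zero at $\eta=0$. Its fourth derivative converges locally uniformly to that of $e^{-\eta^2/2}\cosh\eta=1-\eta^4/12+\cdots$. Therefore

$$\mathcal R\le1-(1+o(1))\sigma^2-(\tfrac1{12}+o(1))\eta^4<1$$

for large $c$. This final contradiction completes the proof. □

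**Proof of Theorem 3.4.** Use (4.1), with $\hat g=F'B/|F|^2$. Transform the instruments orthogonally so that $EF=(f,0,\dots,0)'$ and $Ep=\lambda f$. The row $G_1=(B_1,F_1)$ then has mean $M=f(\boldsymbol\kappa,1)$, the row $G_0=(A,p)$ has mean $\lambda M$, and the other rows have mean zero.

*Upper bound.* The unit vector $\mathbf n=(1,-\hat g)/\sqrt{1+\hat g^2}$ is orthogonal to $F_1G_1+D$, where $D=\sum_{j\ge2}F_jG_j$. Let $\mathbf n_1$ be a unit vector orthogonal to $G_1$ with $\mathbf n\cdot\mathbf n_1\ge0$. The sine of the angle between $\mathbf n$ and $\mathbf n_1$ is at most $|D|/(|F_1||G_1|)$. Hence

$$|\mathbf n-\mathbf n_1|\le\sqrt2\,\min\{1,\ |D|/(|F_1||G_1|)\}.$$

The variable $N=(G_0-\lambda M)\cdot\mathbf n$ is standard normal and independent of $(B,F)$, and

$$|t_0|\le|G_0\cdot\mathbf n|\le|N+\lambda M\cdot\mathbf n_1|+\lambda|M|\,|\mathbf n-\mathbf n_1|.$$

The first term on the right has the law of $\operatorname{dist}(G_0,\operatorname{span}G_1)$. By Lemma 4.1 and (4.4), it exceeds $c-x$ with probability at most $2\Phi(-C(c-x))$. For $\lambda=0$ this bound is immediate and the second term vanishes.

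For the second term, note that $D$ is independent of $G_1$ and that $E|D|^2=(k-1)(k+2)\le4(k-1)^2$. Also $P(|G_1|<|M|/2)\le e^{-|M|^2/8}$. Splitting on this event gives, for $s>0$,

$$\begin{aligned}P(|M|\,|\mathbf n-\mathbf n_1|>s)&\le P\Big(|F_1|<\frac{2\sqrt2|D|}{s}\Big)+\frac{\sqrt2|M|}{s}e^{-|M|^2/8}\\&\le\frac{8\sqrt2\,\phi(0)(k-1)+2\sqrt2\,e^{-1/2}}s\le\frac{7(k-1)}s.\end{aligned}$$

Take $s=x/\lambda$.

*Lower bound.* Let $f=1/n$ and $\boldsymbol\kappa=n^2$, and let $n\to\infty$. By (4.1), $|t_0|$ converges in law to

$$\frac{\big|\lambda|F|^2/F_1-p\big|}{\sqrt{1+p^2/|F|^2}}, \tag{4.15}$$

where $p,F_1,\dots,F_k$ are now independent standard normals. Consider the three independent events

$$|p|\le1,\qquad \sum_{j\ge2}F_j^2\ge\frac{k-1}2,\qquad |F_1|<\frac{(k-1)\lambda}{6c}.$$

The first has probability above $2/3$. The second has probability at least $1/12$, by the Paley–Zygmund inequality. When all three occur, (4.15) exceeds $(3c-1)/\sqrt3>c$. This proves the lower bound in (3.4).

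Finally, (4.15) tends to infinity in probability if $k\to\infty$ and $k\lambda\to\infty$. □

## 5. Applications

### 5.1 The experiment of Singh, Ullah and Carter

Their design has $T=20$, one included regressor and one instrument. The two are orthogonal and of equal length, so $\lambda=|\pi_{12}/\pi_{22}|$ in their notation. Their first-stage coefficients are $\pi_{12}=-3/11$ and $\pi_{22}=9/11$. Thus $\lambda=1/3$ and $R^2=0.1$.

In their loose-fit experiment, $F_0=1/2$ and $\rho^2=0.8$. The instrument is weak and endogeneity is high, but the exogenous coefficient is protected by the small value of $R$.

By Theorem 3.2, replacing the Student critical value 2.101 by 2.215 in a test based on (2.2) gives size at most 5%. This holds at $T=20$, for every error covariance. By Theorem 3.3, every $c\in[1.5,3]$ is valid at this $R$, which covers the 10%, 5% and 1% tests. No $c>\sqrt{13}$ is valid.

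### 5.2 Limits of their conclusion

The favourable behaviour depends on the choice of $\pi_{12}$. Let $\pi_{12}\to\infty$ in their design, with the errors $u$ and $V$ held fixed. Neither $\hat\gamma$ nor $\hat\sigma$ changes. The formulas preceding (4.1) show that the ratio for $\beta$ converges to minus the ratio for $\gamma$, whose density they found to be strongly skewed.

Further, let $\lambda\to\infty$ in (4.5) with $Ex=1$. Then $t_*\to\infty$ almost surely. Without a bound on $R$, the size of the test is therefore one for every critical value and every $T\ge3$, in agreement with Dufour (1997).

Our bounds concern tails and do not assert closeness to the standard normal. For $R=0$ and $F_0\to0$, the variable in (4.5) tends to $|\zeta x|/\sqrt{x^2+\zeta^2}$, which has the law of $|N|/2$ (Shepp, 1964). Standardizing the simulated values, as Singh, Ullah and Carter did before smoothing them, would conceal such a change of scale.

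Finally, a small $R$ means that the regressor contributes little to the first stage relative to the instruments. When the instruments are weak, this is a substantive assumption that the data cannot confirm precisely. Our results also do not cover heteroskedastic errors.
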